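# A Sharp Analysis of Constraint Resampling for Semi-Infinitely Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Infinitely Primal-Dual Policy Optimization (SI-PDPO) stores its dual density on $N$ random constraint indices. It redraws the indices at every iteration and carries the stored values over by $k$-nearest-neighbor averaging. Its existing guarantee concerns an idealized iteration without this step. We ask which constraint the resampled algorithm actually enforces, and we answer for a periodic $m$-dimensional index set with exact policy evaluation. With step size $\alpha$, the answer is governed by $\sigma\asymp N^{-2/m}/\alpha$. For $k\ge2$, resampling adds a worst-case constraint violation of exact order $\min\{1,\sigma^{1/3}\}$, and no reweighting of the neighbors improves this order. When $\sigma$ has a positive limit, the algorithm replaces the constraint $\max_y g(y)\le0$ by the weaker requirement that the Schrödinger operator $\sigma\Delta+g$ have no positive eigenvalue. With $T$ iterations and $\alpha=T^{-1/2}$, the violation vanishes on every instance if and only if $N/T^{m/4}\to\infty$. With a single neighbor, the algorithm accepts constraints that hold only on average until $N$ is nearly $T^{m/2}$.

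## 1 Introduction

Safety requirements in reinforcement learning are commonly modeled by constrained Markov decision processes [Altman, 1999]. Some requirements, such as a pollution limit at every location, form a continuum. The semi-infinitely constrained Markov decision process (SICMDP) of Zhang et al. [2024] covers this case by requiring $g^\pi(y)\le0$ for all $y$ in a compact set $Y$.

Wang et al. [2026] proposed SI-PDPO, a primal-dual method whose multiplier is a measure on $Y$. Their convergence theorem assumes that the density of this measure is updated exactly. However, their algorithm keeps only $N$ values of the density. It samples $N$ new indices in each iteration and gives each one the average of its $k$ nearest stored values. Their experiments use one or two neighbors.

One transfer is a small perturbation, but the transfers accumulate. Each moves dual weight by a distance of order $N^{-1/m}$, regardless of the step size. Heuristically, the density then follows
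$$\partial_t\lambda=\sigma\Delta\lambda+g\lambda,\qquad \sigma\asymp N^{-2/m}/\alpha .$$
If a violated region is narrow, dual weight leaks out faster than it grows, and the policy is never corrected.

In this paper, we prove what this heuristic predicts about constraint violation when $k\ge2$, and show that the prediction is wrong when $k=1$. The distinction cannot be seen by averaging over the sampled indices. The policy reacts to the realized dual weights, so their growth must be controlled along a typical run.

**Contributions.**

1) We give a finite-time guarantee for SI-PDPO that includes resampling, nearest-neighbor transfer and the empirical mass projection. To our knowledge it is the first. We prove a matching lower bound on the resampling error for all weighted nearest-neighbor rules (Theorems 1 and 2).

2) We identify the constraint enforced in the critical regime, and obtain the exact worst-case limiting violation (Theorem 3).

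3) We show that using one neighbor, or averaging logarithms of the weights, raises the number of indices needed from about $T^{m/4}$ to at least about $T^{m/2}$ (Theorem 4).

### 1.1 Related Works

**Semi-infinite reinforcement learning and programming.** SI-CPO [Zhang et al., 2024] and EPO [Zhang et al., 2025] search for violated constraints and keep no dual density. SI-PDPO combines the natural policy gradient analysis of Agarwal et al. [2021] and Ding et al. [2020] with the measure-valued mirror step of Wei et al. [2020]. Wei et al. bound the effect of inexact primal steps relative to the closed-form dual update. Still [2001] gives rates for fixed discretizations. Liu et al. [2026] show that noisy constraint observations can shift the equilibria of augmented primal-dual dynamics. The effect studied here occurs with exact constraint values.

**Growth and diffusion.** It is classical that positive averaging schemes create numerical diffusion [Godunov, 1959]. It is also classical that a principal eigenvalue decides whether a diffusing population grows [Donsker and Varadhan, 1975; Cantrell and Cosner, 2003]. Lyu et al. [2023] combine diffusion and reweighting deliberately for optimization.

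**Random walks in random environments.** Repeated transfer resembles the random average process of Ferrari and Fontes [1998], and we borrow its representation by backward walks. For walks in space-time random environments on a lattice, Rassoul-Agha and Seppäläinen [2005] prove a quenched invariance principle, and Yilmaz [2009] studies large deviations. Our Lemma A.7 adapts the two-walk estimate of Ferrari and Fontes and of Rassoul-Agha and Seppäläinen. We also use the method of Nash [1958] and the coloring argument of Janson [2004]. In our setting the environment is a sequence of point clouds, and the potential $g$ depends on that environment through the policy.

## 2 Preliminaries

### 2.1 Semi-Infinitely Constrained Markov Decision Process

The index set is the torus $Y=\mathbb R^m/\mathbb Z^m$ with distance $|x-y|$. Integrals are taken with respect to the uniform probability measure.

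Consider a discounted MDP with finite state and action spaces $\mathcal S,\mathcal A$ and discount $\gamma<1$. The reward $r$, the costs $c_y$ and the thresholds $u_y$ are uniformly bounded. Let $V^\pi$ be the expected discounted reward of a policy $\pi$, and let $g^\pi(y)$ be its expected discounted cost $c_y$ minus $u_y$. The problem is
$$V^*=\max\{V^\pi: g^\pi(y)\le0\text{ for all }y\in Y\},$$
and its Lagrangian is $\mathcal L(\pi,\Lambda)=V^\pi-\langle\Lambda,g^\pi\rangle$.

**Assumption 1.** *For all $\pi$, $|V^\pi|\le R$, $|g^\pi|\le G$, and $g^\pi$ is $L$-Lipschitz. Some policy satisfies $g^\pi\le-\xi<0$.*

This assumption is in force throughout. By Theorem 1 and Lemma A.4 of Wang et al. [2026], there is a nonnegative measure $\Lambda^*$ of mass at most $\rho_*=2R/\xi$ such that
$$V^\pi-\langle\Lambda^*,g^\pi\rangle\le V^*\quad\text{for all }\pi. \tag{1}$$

### 2.2 SI-PDPO with Resampled Constraints

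The parameters are a step size $\alpha$, a regularization coefficient $\kappa\in[0,1]$, an initial density $\rho_0>0$ and a mass cap $\bar\rho$. Put $\beta=\alpha/(1+\alpha\kappa)$.

Let $X_0,X_1,\dots$ be independent *clouds*, each consisting of $N$ independent uniform points. Let $P_tf(y)$ be the average of $f$ over the $k$ points of $X_t$ nearest to $y$. Start from the uniform policy $\pi_0$ and $\lambda_0\equiv\rho_0$, write $g_t=g^{\pi_t}$, and iterate
$$\Lambda_t=\frac1N\sum_{x\in X_t}\lambda_t(x)\delta_x,\qquad \pi_{t+1}\propto\pi_t\,e^{\alpha A_t},$$
$$z_t=\rho_0^{\beta\kappa}\lambda_t^{1-\beta\kappa}e^{\beta g_t},\qquad \hat z_t=\frac1N\sum_{x\in X_t}z_t(x),\qquad p_t=\min\{1,\bar\rho/\hat z_t\},$$
$$\lambda_{t+1}=p_t\,P_tz_t. \tag{2}$$
Here $A_t$ is the advantage function of $\pi_t$ for the signal $r-\int c_y\,\Lambda_t(dy)$.

This is Algorithm 1 of Wang et al. [2026] with exact evaluation and tabular softmax natural policy gradient. The algorithm computes $\lambda_t$ only on $X_t$, but (2) defines it everywhere.

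We measure the uniform mixture of the iterates through
$$\bar V=\frac1T\sum_{t<T}V^{\pi_t},\qquad \bar g=\frac1T\sum_{t<T}g_t,\qquad v_T=\max_y[\bar g(y)]_+ .$$

Two variants of (2) appear in the lower bounds.

- A *weighted transfer* replaces the weights $1/k$ in $P_t$ by any probability vector that is a measurable function of the displacements from $y$ to its $k$ neighbors. Examples are inverse-distance weights and the rule of Wang et al. that switches between one and two neighbors according to distance.
- The *logarithmic transfer* is $\lambda_{t+1}=p_t\exp(P_t\log z_t)$. For $k=1$ it coincides with (2).

### 2.3 The Diffusion Coefficient and the Principal Eigenvalue

Let $h=N^{-1/m}$, and let $\zeta\in[-\frac12,\frac12]^m$ be the displacement from a fixed point to a uniformly chosen one of its $k$ neighbors. Define
$$s^2=\frac{\mathbb E|\zeta|^2}{m},\qquad \sigma=\frac{s^2}{2\alpha},\qquad \varepsilon=\alpha+\kappa+\frac1{\alpha T}.$$
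Thus $\varepsilon$ is the usual optimization and regularization error. With $\omega_m$ the volume of the unit ball, Lemma A.1 gives $s\asymp h$ and
$$s^2\sim\frac{\Gamma(k+1+2/m)}{(m+2)\,k!\,\omega_m^{2/m}}\,N^{-2/m}\qquad(N\to\infty). \tag{3}$$
The largest eigenvalue of $\sigma\Delta+g$ is
$$\mathcal E_\sigma(g)=\sup\Big\{\int g\psi^2-\sigma\int|\nabla\psi|^2:\ \psi>0\text{ smooth},\ \int\psi^2=1\Big\}.$$
It lies between $\int g$ and $\max g$.

**Conventions.** Positive constants $c,C,\alpha_0$ depend only on $m,k,\rho_0,\gamma,|\mathcal A|$ and the bounds in Section 2.1. The notation $\tilde O$ also hides fixed powers of $\bar\rho$ and $\log(NT)$. We always assume
$$N\ge N_0(m,k),\qquad 1/T\le\alpha\le\alpha_0,\qquad \bar\rho\ge\max\{1,\rho_0,8\rho_*\}.$$
The *default tuning* is $\alpha=T^{-1/2}$, $\kappa\le T^{-1/2}$ and $\bar\rho=\log T$. It gives $\varepsilon\asymp T^{-1/2}$ and $\sigma\asymp\sqrt T\,N^{-2/m}$.

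## 3 The Constraint Enforced by Resampling

### 3.1 The Ancestral Walk

Fix the clouds. Start at $Z_T=y$, and for $t=T-1,\dots,0$ choose $Z_t$ uniformly among the $k$ points of $X_t$ nearest to $Z_{t+1}$. This walk traces where the dual weight at $y$ came from.

We write $\mathsf E_y$ for expectation over the walk with the clouds fixed, and $\mathbb E$ for expectation over all randomness. Define the growth rate
$$\Theta=\sup_y\frac1{\beta T}\log\mathsf E_y\exp\Big(\beta\sum_{t<T}g_t(Z_t)\Big).$$
If the walk did not move, $\Theta$ would equal $\max\bar g$. The next result shows that $\Theta$ is the quantity the algorithm controls.

**Proposition 1.** *Let $k\ge2$. Then $\mathbb E[V^*-\bar V]\le\tilde O(\varepsilon)$. If $\sigma$ is at most a fixed constant, on which the hidden factors may depend, then*
$$\mathbb E[V^*-\bar V]+\frac{\bar\rho}4\,\mathbb E[\Theta]_+\le\tilde O(\varepsilon). \tag{4}$$

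The proof is in Appendix A.2. Its main difficulty is that the projection uses a sample estimate of the mass. We show that averaging two or more neighbors removes the spikes that would make this estimate unreliable.

### 3.2 Convergence Analysis

**Theorem 1 (Upper bound).** *For $k\ge2$,*
$$\mathbb E[V^*-\bar V]\le\tilde O(\varepsilon),\qquad \mathbb E\,v_T\le C\min\{1,\sigma^{1/3}\}+\tilde O(\varepsilon).$$

The proof is in Appendix A.3. Confining the walk within distance $\ell$ of a point lowers its growth rate by about $\sigma/\ell^2$. Over that distance the constraint changes by at most $L\ell$. Balancing the two losses gives the cube root.

Our lower bounds use one family of instances. For a Lipschitz function $g$, let $G_0=1+\|g\|_\infty$. The SICMDP $\mathcal M_g$ has one state, $\gamma=\frac12$, zero thresholds and two actions:

- the risky action has reward $\frac12$ and costs $\frac12g(y)$;
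- the safe action has reward $0$ and costs $\frac12(g(y)-G_0)$.

A policy that plays the safe action with probability $q$ has $V^\pi=1-q$ and $g^\pi=g-G_0q$. Assumption 1 holds with $R=\xi=1$. If $\bar g$ is close to $g$, the algorithm has accepted the risky action.

**Theorem 2 (Lower bound).** *For every $k\ge1$, every weighted transfer and every choice of parameters, there is a $1$-Lipschitz $g$ with $\|g\|_\infty\le1$ such that on $\mathcal M_g$,*
$$\mathbb E\,v_T\ge c\min\{1,\sigma^{1/3}\}-\tilde O(\varepsilon).$$

The proof is in Appendix A.4. Under the default tuning, $\sigma^{1/3}\asymp T^{1/6}N^{-2/(3m)}$. For fixed $N$, the resampling error therefore increases with the training budget.

### 3.3 The Critical Regime

**Theorem 3 (The enforced constraint).** *Let $k\ge2$ and use the default tuning. Let $T\to\infty$, with $N$ chosen so that $\sigma\to\sigma_0\in(0,\infty)$.*

*(a) On every SICMDP, $\mathbb E[\mathcal E_{\sigma_0}(\bar g)]_+\to0$.*

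*(b) For every Lipschitz $g$ with $\mathcal E_{\sigma_0}(g)<0$, we have $\mathbb E\|\bar g-g\|_\infty\to0$ on $\mathcal M_g$.*

*(c) The supremum of $\limsup_T\mathbb E\,v_T$ over all SICMDPs with Lipschitz constant $L$ equals the smallest eigenvalue of $-\sigma_0\Delta+L|y|$ on $Y$.*

The proof is in Appendix A.5. Part (a) says that the eigenvalue constraint is enforced. Part (b) says that no stronger closed condition on $\bar g$ holds for all instances.

### 3.4 One Neighbor versus Two

Formula (3) gives $\sigma$ the same order for $k=1$ and $k=2$. The two algorithms nevertheless behave very differently. With one neighbor, each index has a single line of ancestors, so lines that stay in a violated region cannot gain weight over competing lines.

**Theorem 4 (Failure without arithmetic averaging).** *Use transfer (2) with $k=1$, or the logarithmic transfer with any $k$. Let $g$ be Lipschitz with $\int g<0$. Then on $\mathcal M_g$,*
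$$\mathbb E\|\bar g-g\|_\infty\le\tilde O(\varepsilon+\varepsilon/\sigma),$$
*where $N_0$ and the hidden constants may depend on $g$.*

The proof is in Appendix A.6. Together, the theorems determine how many constraints must be sampled when $k\ge2$.

**Corollary 1.** *Use transfer (2) and the default tuning, with $N$ at most polynomial in $T$.*

*(a) For $k\ge2$, $\mathbb E\,v_T\to0$ on every SICMDP if and only if $N/T^{m/4}\to\infty$.*

*(b) For $k\ge2$, a worst-case violation of $\tilde O(T^{-1/2})$ is attained if and only if $N\ge T^m/\mathrm{polylog}(T)$.*

*(c) For $k=1$ and $N\le T^{m/2-\delta}$ with $\delta>0$, we have $\mathbb E\,v_T\to\frac12$ on $\mathcal M_g$ with $g(y)=\cos(2\pi y_1)-\frac12$.*

*Proof.* Substitute $\sigma\asymp\sqrt T N^{-2/m}$ and $\varepsilon/\sigma\asymp N^{2/m}/T$ into Theorems 1, 2 and 4. For necessity in (a), suppose $\sigma$ is bounded below along a subsequence. The construction in Appendix A.4 then uses finitely many functions $g$, and one of them recurs infinitely often. ∎

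**Remark 1 (Comparison with a fixed grid).** On a fixed regular grid of $N$ points with no transfer, the proof of Proposition 1 applies with grid averages in place of integrals. The projection is then exact and the walk does not move. The violation is $O(N^{-1/m})+\tilde O(\varepsilon)$, so $T^{m/2}$ points give the rate $\tilde O(T^{-1/2})$. Resampling squares this number.

**Remark 2 (Reward gains).** In both of their tasks, Wang et al. [2026] report higher reward and higher violation for SI-PDPO than for SI-CPO. They attribute the reward gain to a smaller over-conservative bias under noisy evaluation. Theorem 3 exhibits a second mechanism with the same signature: the transfer relaxes the constraint. We have not measured its size in their experiments.

## 4 Conclusion

Nearest-neighbor transfer changes the constraint that SI-PDPO enforces. With at least two neighbors, it causes a worst-case violation of order $\min\{1,\sigma^{1/3}\}$. In the critical regime it replaces the maximum of the constraint function by a principal eigenvalue. With one neighbor or logarithmic averaging, violations of constant size can persist even when $\sigma\to0$.

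**Limitations.** First, the index set is periodic, and we do not treat the boundary layer of a box. Second, we assume exact evaluation and a tabular policy, and our guarantees concern the mixture of iterates. Third, Theorem 3 describes which constraint profiles can occur, but not which policy is selected in a general SICMDP. For $k=1$ we prove only a lower bound.

## A Omitted Proofs

Write $M_t=\int\lambda_t$, and let $\mathbb E_t$ denote conditional expectation given $X_0,\dots,X_{t-1}$. These clouds determine $\pi_t,\lambda_t$ and $z_t$.

Let $P$ denote a generic copy of $P_t$. By translation invariance, $\mathbb E\,Pf=Kf$, where $Kf(y)=\mathbb Ef(y+\zeta)$. In particular, $\int Kf=\int f$.

We take $\alpha_0$ small enough that $\alpha/2\le\beta\le\alpha$ and $\beta(1+G)\le1$. The weighted AM–GM inequality gives
$$z_t^{\,j}\le e^{j\beta g_t}\big(\lambda_t^{\,j}+\beta\kappa\rho_0^{\,j}\big)\qquad(j\ge1). \tag{5}$$

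### A.1 Basic Estimates

Let $\zeta_1,\dots,\zeta_k$ be the displacements from $y$ to its neighbors, ordered by length, and let $\bar\zeta(y)$ be their mean. Put $\varrho(y)=|\zeta_k|$ and $\varrho_*=\sup_y\varrho(y)$.

**Lemma A.1 (Nearest neighbors).**

*(a) $\mathbb P(\varrho(y)>uh)\le Ce^{-cu^m}$ and $\mathbb P(|\zeta_1|\ge ch)\ge\frac12$. Also $\mathbb E(N\varrho_*^m)^5\le C\log^5N$.*

*(b) The law of $(\zeta_1,\dots,\zeta_k)$ is unchanged when any one vector changes sign. Moreover $\mathbb E\zeta\zeta^\top=s^2I$, $\mathbb E\bar\zeta\bar\zeta^\top=s^2I/k$, $s\asymp h$, and (3) holds.*

*(c) Let $k\ge2$, and let $U$ be uniform on the ball of radius $h$. For bounded $f$,*
$$\mathcal D(f):=\mathbb E\int\big[P(f^2)-(Pf)^2\big]\ \ge\ c\,\mathbb E\|f-f(\cdot+U)\|_2^2 .$$

*Proof.* (a) A torus ball of radius $uh\le\sqrt m/2$ has volume comparable to $u^m/N$. The binomial Chernoff bound gives the first claim, and a union bound gives the second. Since $\varrho$ is $1$-Lipschitz, a union bound over an $h$-net of $CN$ points gives the third.

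(b) Reflecting one point through $y$ preserves the law of the cloud and all distances to $y$. So does a signed permutation of the coordinates about $y$. This proves the symmetry and the covariance formulas, and (a) gives $s\asymp h$.

The variable $\omega_mN|\zeta_j|^m$ converges in law to a Gamma variable of shape $j$, with convergence of moments by (a). Hence
$$s^2\sim\frac{(\omega_mN)^{-2/m}}{mk}\sum_{j\le k}\frac{\Gamma(j+2/m)}{\Gamma(j)},$$
and the sum evaluates to give (3).

(c) The integrand at $y$ is $\frac1{2k^2}\sum(f(x)-f(x'))^2$, summed over pairs of neighbors. Keep only the event that $B(y,2h)$ contains exactly two points, which must then both be neighbors. Since $(1-2^m\omega_m/N)^{N-2}\ge c$,
$$\mathcal D(f)\ge cN^2\int\!\!\iint_{B(y,2h)^2}(f(x)-f(x'))^2\,dx\,dx'\,dy\ge cN\iint_{|x-x'|\le h}(f(x)-f(x'))^2\,dx\,dx'.$$
The last step restricts $y$ to $B(x,h)$. ∎

**Lemma A.2 (A priori bounds and primal regret).** *For all $k\ge1$ and all transfers in Section 2.2, $\|\lambda_t\|_\infty\le N\bar\rho$ and $\mathbb EM_t^5=\tilde O(1)$. For every fixed policy $\pi$,*
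$$\frac1T\sum_{t<T}\mathbb E\big[\mathcal L(\pi,\Lambda_t)-\mathcal L(\pi_t,\Lambda_t)\big]\le\tilde O(\varepsilon). \tag{6}$$

*Proof.* The stored values $p_tz_t(x)$, $x\in X_t$, sum to at most $N\bar\rho$. Each $\lambda_{t+1}(y)$ is at most the largest stored value within distance $\varrho_*$ of $y$. Thus $\lambda_{t+1}\le N\bar\rho$ and $M_{t+1}\le C\bar\rho N\varrho_*^m$. Lemma A.1(a) gives the moment bound.

It follows that $\mathbb E_t\Lambda_t(Y)^2\le M_t^2+\bar\rho M_t$. Since $\|A_t\|_\infty\le C(1+\Lambda_t(Y))$, we obtain $\mathbb E\|A_t\|_\infty^2=\tilde O(1)$.

Hoeffding's lemma gives
$$\alpha A_t\le\log(\pi_{t+1}/\pi_t)+\tfrac12\alpha^2\|A_t\|_\infty^2.$$
By the performance difference identity, $\mathcal L(\pi,\Lambda_t)-\mathcal L(\pi_t,\Lambda_t)$ is $(1-\gamma)^{-1}$ times the mean of $A_t$ under the normalized occupancy measure of $\pi$. The logarithms telescope to at most $\log|\mathcal A|$, which proves (6). ∎

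### A.2 Proof of Proposition 1

In the next two lemmas, $k\ge2$ and $\sigma$ is bounded. Hence $N\alpha^{m/2}\asymp\sigma^{-m/2}\ge c$.

**Lemma A.3 (No spikes).** *For all $t$, $\mathbb E\|z_t\|_\infty^5=\tilde O(N^5\alpha^2)$.*

*Proof.* Fix a bounded $z\ge0$ and put $f=z^{5/2}$. Jensen's inequality gives $(Pz)^5\le(Pf)^2$, so
$$\mathbb E\int(Pz)^5\le\int z^5-\mathcal D(f).$$

For an integer $n\ge1$, let $\tilde f=\mathbb Ef(\cdot+nU)$. Splitting the shift into $n$ equal steps and using Lemma A.1(c) gives $\|f-\tilde f\|_2^2\le Cn^2\mathcal D(f)$.

The density of $nU$ on $Y$ is at most $d=C(1+(nh)^{-m})$. By the inequalities of Hölder and Young,
$$\|\tilde f\|_2^2\le d\|f\|_1^2\le d\Big(\int z\Big)^{5/4}\Big(\int z^5\Big)^{3/4}\le\frac14\int z^5+Cd^4\Big(\int z\Big)^5.$$
Since $\int z^5\le2\|f-\tilde f\|_2^2+2\|\tilde f\|_2^2$, these bounds imply
$$\mathbb E\int(Pz)^5\le(1-cn^{-2})\int z^5+Cn^{-2}d^4\Big(\int z\Big)^5.$$

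Let $S_t=\mathbb E\int z_t^5$. Using $\lambda_{t+1}\le P_tz_t$, (5) and Lemma A.2, we get
$$S_{t+1}\le e^{5\alpha G}\big[(1-cn^{-2})S_t+\tilde O(n^{-2}d^4)+\alpha\rho_0^5\big].$$
Take $n=\lfloor c_1\alpha^{-1/2}\rfloor$, with $c_1$ small enough that the coefficient of $S_t$ is at most $e^{-\alpha}$. For small $\alpha_0$ we have $n\ge1$. Then $S_t=\tilde O(d^4)$, and
$$d\le C(1+N\alpha^{m/2})\le CN\sqrt\alpha.$$

Finally, $\|\lambda_{t+1}\|_\infty^5\le\sum_{x\in X_t}z_t(x)^5$, which has mean $NS_t=\tilde O(N^5\alpha^2)$. The claim follows from (5) and $N^5\alpha^2\ge c$. ∎

**Lemma A.4 (The projection acts only on large mass).** *For all $t$,*
$$\mathbb P(p_t<1,\ M_{t+1}<\bar\rho/4)=\tilde O(\alpha^2).$$

*Proof.* Let $b=N/(C_1\log(NT))$, with $C_1$ a large constant. By Lemma A.3, $\|z_t\|_\infty\le b$ except with probability $\tilde O(\alpha^2)$. Condition on such a $z=z_t$, and let $Q=\int P_tz$. We claim that
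$$\mathbb P\Big(\hat z_t>\tfrac32\int z+\tfrac18\Big)\le e^{-cN/b},\qquad \mathbb P\Big(Q<\tfrac34\int z-\tfrac18\Big)\le C\sqrt N e^{-cN/b}. \tag{7}$$
The first bound is the Chernoff bound for independent variables in $[0,b]$.

For the second, replace the cloud by a Poisson process of intensity $N$. Choose a constant $u$ with $\mathbb P(\varrho(y)\le uh)\ge\frac78$, and set
$$Q'=\int Pz(y)\,\mathbf 1\{\varrho(y)\le uh\}\,dy.$$
Translation invariance gives $\mathbb EQ'\ge\frac78\int z$.

Divide $Y$ into equal cubes of side between $2uh$ and $4uh$, with an even number along each axis. Color them by coordinate parity, using $2^m$ colors. The contributions to $Q'$ from cubes of one color are independent, and each lies in $[0,Cb/N]$.

Take $\theta=cN/b$ with $c$ small. Apply Hölder's inequality across colors, independence within each color, and the bound $e^{-x}\le1-\frac67x$ on $[0,\frac27]$. This gives
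$$\mathbb Ee^{-\theta Q'}\le e^{-\frac67\theta\mathbb EQ'}\le e^{-\frac34\theta\int z}.$$
Thus $\mathbb P(Q'<\frac34\int z-\frac18)\le e^{-\theta/8}$. The Poisson process has exactly $N$ points with probability at least $c/\sqrt N$, and then $Q\ge Q'$. This proves (7).

For large $C_1$, both bounds in (7) are at most $CT^{-2}\le C\alpha^2$. Outside these events, $Q\ge\frac12\hat z_t-\frac3{16}$. If also $p_t<1$, then $\hat z_t>\bar\rho\ge1$, so $Q\ge\hat z_t/4$. Hence $M_{t+1}=\bar\rho Q/\hat z_t\ge\bar\rho/4$. ∎

*Proof of Proposition 1.* We balance the dual mass and then bound the total projection from below.

**Mass balance.** We have
$$\int P_tz_t=M_{t+1}/p_t\ge M_{t+1}\big(1+\log(1/p_t)\big).$$
By (5) and $\mathbb E_t\langle\Lambda_t,g_t\rangle=\int\lambda_tg_t$,
$$\mathbb E_t\int P_tz_t=\int z_t\le M_t+\beta\,\mathbb E_t\langle\Lambda_t,g_t\rangle+C\beta^2M_t+C\beta\kappa.$$
Summing over $t$ gives
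$$\frac1{\beta T}\sum_{t<T}\mathbb E\Big[M_{t+1}\log\frac1{p_t}\Big]\le\frac1T\sum_{t<T}\mathbb E\langle\Lambda_t,g_t\rangle+\tilde O(\varepsilon).$$
Add (6) for an optimal policy $\pi^*$, and use $\mathcal L(\pi^*,\Lambda_t)\ge V^*$. We obtain
$$\mathbb E[V^*-\bar V]+\frac1{\beta T}\sum_{t<T}\mathbb E\Big[M_{t+1}\log\frac1{p_t}\Big]\le\tilde O(\varepsilon). \tag{8}$$
The sum is nonnegative, which proves the first claim.

Now let $\sigma$ be bounded. Since $z_t\le eN\bar\rho$, we have $\log(1/p_t)\le\log(eN)$. Lemma A.4 therefore lets us replace $M_{t+1}$ by $\bar\rho/4$ in (8), at a cost of $\tilde O(\alpha)$.

**Total projection.** Let $B=N\bar\rho/\rho_0$. Since $\lambda_t\le N\bar\rho$, we have $z_t\ge B^{-\beta\kappa}\lambda_te^{\beta g_t}$. Iterating (2) gives, for every $y$,
$$N\bar\rho\ge\lambda_T(y)\ge\rho_0B^{-\beta\kappa T}\Big(\prod_{t<T}p_t\Big)\,\mathsf E_y\exp\Big(\beta\sum_{t<T}g_t(Z_t)\Big).$$
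Hence
$$[\Theta]_+\le\frac1{\beta T}\sum_{t<T}\log\frac1{p_t}+\Big(\kappa+\frac1{\beta T}\Big)\log B,$$
and (4) follows. ∎

### A.3 Proof of Theorem 1

We need a lower bound on the weight of confined paths that holds for typical clouds. A negative moment provides one.

**Lemma A.5 (Confinement).** *Let $k\ge2$. There is $w_0>0$ such that for $0<w\le w_0$ and every $y$, the variable*
$$F(y)=\mathsf E_y\exp\Big(-w\sum_{t<T}|Z_t-y|^2\Big)$$
*satisfies $\mathbb E\,F(y)^{-1/2}\le e^{CTh\sqrt w}$.*

*Proof.* Take $y=0$. Put $\theta=2\sqrt w/s$ and $\psi(x)=e^{-\theta|x|^2}$. We first prove the one-step bound
$$\mathbb E\,(P\psi(x))^{-1/2}\le\psi(x)^{-1/2}\exp\big(Ch\sqrt w-\tfrac12w|x|^2\big). \tag{9}$$

Represent $x$ in $[-\frac12,\frac12]^m$, and let $a_j=2\theta x\cdot\zeta_j+\theta|\zeta_j|^2$. Torus distance is at most Euclidean distance, so $\psi(x+\zeta_j)\ge\psi(x)e^{-a_j}$. With bars denoting averages over $j$, Taylor's theorem gives
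$$\big(\overline{e^{-a}}\big)^{-1/2}=1+\tfrac12\bar a-\tfrac14\overline{a^2}+\tfrac38\bar a^2+O\big(\|a\|_\infty^3e^{\|a\|_\infty/2}\big).$$
By Lemma A.1, $\mathbb E\bar a=m\theta s^2$ and
$$\mathbb E\big[-\tfrac14\overline{a^2}+\tfrac38\bar a^2\big]\le-\Big(1-\frac3{2k}\Big)\theta^2s^2|x|^2+C\theta^2h^4\le-w|x|^2+C\theta^2h^4.$$
The last step uses $k\ge2$.

Next, $\|a\|_\infty\le2\theta|x|\varrho(x)+\theta\varrho(x)^2\le C\sqrt w\,\varrho(x)/h$. For small $w_0$, Lemma A.1(a) and Cauchy–Schwarz bound the expected remainder by
$$C(\theta h|x|)^3+C(\theta h^2)^3\le\tfrac12w|x|^2+Ch\sqrt w.$$
Since $\theta h^2\le Ch\sqrt w$, this proves (9).

Define $F_0(x)=e^{-w|x|^2}$ and $F_{t+1}(x)=e^{-w|x|^2}P_tF_t(x)$, so that $F(0)=F_T(0)$. We prove by induction that
$$\mathbb EF_t(x)^{-1/2}\le e^{Cth\sqrt w}\psi(x)^{-1/2}\quad\text{for all }x.$$
The case $t=0$ holds because $\theta\ge w$.

By the reverse Minkowski inequality, the homogeneous functional $W\mapsto(\mathbb EW^{-1/2})^{-2}$ is superadditive on positive random variables. Since $F_t$ is independent of $X_t$, it follows that
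$$\mathbb E\big[(P_tF_t(x))^{-1/2}\mid X_t\big]\le e^{Cth\sqrt w}(P_t\psi(x))^{-1/2}.$$
Applying (9) completes the induction. ∎

*Proof of Theorem 1.* The reward bound is part of Proposition 1. Since $v_T\le G$, we may assume $\sigma\le1$.

Put $\ell=\sigma^{1/3}+\beta L/w_0$ and $w=\beta L/\ell\le w_0$. For every $y$,
$$g_t(Z_t)\ge g_t(y)-L\ell-\frac L\ell|Z_t-y|^2 .$$
Let $\mathcal Y$ be the regular grid with $T^m$ points. Then $v_T\le[\Theta]_++\Xi$, where
$$\Xi=\frac CT+L\ell+\frac1{\beta T}\max_{y\in\mathcal Y}\log\frac1{F(y)}.$$
By Jensen's inequality and Lemma A.5,
$$\mathbb E\max_{y\in\mathcal Y}\log\frac1{F(y)}\le2\log\sum_{y\in\mathcal Y}\mathbb EF(y)^{-1/2}\le2m\log T+CTh\sqrt w.$$
Since $h\sqrt w/\beta\le C\sqrt{\sigma/\ell}\le C\sigma^{1/3}$, we get $\mathbb E\Xi\le C\sigma^{1/3}+\tilde O(\varepsilon)$.

Averaging (1) over the iterates gives $V^*-\bar V\ge-\rho_*v_T$. Hence (4) yields
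$$\Big(\frac{\bar\rho}4-\rho_*\Big)\mathbb Ev_T\le\frac{\bar\rho}4\,\mathbb E\Xi+\tilde O(\varepsilon).$$
As $\bar\rho\ge8\rho_*$, we conclude that $\mathbb Ev_T\le2\mathbb E\Xi+\tilde O(\varepsilon)$. ∎

### A.4 Proof of Theorem 2

On $\mathcal M_g$, let $q_t$ be the probability that $\pi_t$ plays the safe action. Then $\|\bar g-g\|_\infty=\frac{G_0}T\sum_tq_t$. The regret against the risky action at time $t$ is $q_t(1-G_0\Lambda_t(Y))$. So (6) gives
$$\mathbb E\|\bar g-g\|_\infty\le\tilde O(\varepsilon)+\frac CT\sum_{t<T}\mathbb E[q_tM_t]. \tag{10}$$

For a weighted transfer, let $\zeta$ be the displacement to a neighbor chosen with the given weights. We still have $\mathbb E\,Pf=Kf=\mathbb Ef(\cdot+\zeta)$, and the adjoint is $K^*f=\mathbb Ef(\cdot-\zeta)$. The number $\sigma$ keeps its definition from Section 2.3.

**Lemma A.6 (Undetected violations).** *Suppose $\psi>0$ satisfies $\max\psi\le C\min\psi$ and $e^{\beta g}K^*\psi\le\psi$. Then $\mathbb E\|\bar g-g\|_\infty=\tilde O(\varepsilon)$ on $\mathcal M_g$.*

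*Proof.* Normalize $\min\psi=1$ and set $\Phi_t=\int\psi\lambda_t\ge M_t$. By (5) and $g_t=g-G_0q_t$,
$$\mathbb E_t\Phi_{t+1}\le\int(K^*\psi)z_t\le e^{-\beta G_0q_t}\Phi_t+C\beta\kappa\le\Phi_t-\tfrac12\beta q_tM_t+C\beta\kappa.$$
Sum over $t$ and substitute into (10). ∎

*Proof of Theorem 2.* For an integer $J\ge1$ and $|x|\le\frac12$,
$$\frac1J\sum_{j=1}^J(1-\cos2\pi jx)\ge\tfrac12\min\{1,J^2x^2\}. \tag{11}$$
If $J|x|\le\frac12$, this follows from $1-\cos2\pi jx\ge8j^2x^2$. Otherwise it follows from the Dirichlet kernel bound $\sum_{j\le J}\cos2\pi jx\le1/(4|x|)\le J/2$.

Take $J=\lceil C_2\sigma^{-1/3}\rceil$, with $C_2$ a large constant. Then $Jh\le h+C(\alpha h)^{1/3}\le1$ for $N\ge N_0$.

Whatever the weights, $|\zeta|\ge|\zeta_1|\ge ch$ with probability at least $\frac12$. Apply (11) to each coordinate of $\zeta$ and take expectations. We find a coordinate $l$ and a frequency $j\le J$ such that $\chi(y)=e^{2\pi\mathrm ijy_l}$ satisfies
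$$K^*\chi=(1-\mu)\chi,\qquad \operatorname{Re}\mu\ge cJ^2h^2.$$

Put $\delta=1/(2\pi J)$ and
$$g=\delta\big(\operatorname{Re}\chi-\tfrac12\big),\qquad \psi=1+\operatorname{Re}(\beta\delta\chi/\mu).$$
The function $g$ is $1$-Lipschitz, $\|g\|_\infty\le1$, and $\max g=\delta/2\ge c\min\{1,\sigma^{1/3}\}$.

For large $C_2$ we have $|\beta\delta/\mu|\le C/(\sigma J^3)\le\frac13$, so $|1/\psi-1|\le\frac12$. Therefore
$$\frac{K^*\psi}\psi=1-\frac{\beta\delta\operatorname{Re}\chi}\psi\le1-\beta g\le e^{-\beta g}.$$
Lemma A.6 and the inequality $v_T\ge\max g-\|\bar g-g\|_\infty$ complete the proof. ∎

### A.5 Proof of Theorem 3

We return to uniform weights. To obtain the exact coefficient $\sigma_0$, we show that the drift created by the clouds is negligible over many steps.

**Lemma A.7 (Drift over a block).** *Let $k\ge2$ and $nh\le1$. Let $D\in\mathbb R^m$ be the sum of $n$ consecutive displacements of the walk from a fixed point, and let $\mathsf ED$ be its mean given the clouds. Then $\mathbb E|\mathsf ED|^2\le Ch^2\sqrt n$.*

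*Proof.* Run two walks from the same point, independently given the clouds. Call their steps $\delta_i,\delta_i'$, and put $W_i=\sum_{l<i}(\delta_l-\delta_l')\in\mathbb R^m$. Each step uses a fresh cloud, so both step sequences are martingale differences for the joint history. Hence
$$\mathbb E|\mathsf ED|^2=\sum_{i<n}\mathbb E[\delta_i\cdot\delta_i'],\qquad \mathbb E|W_i|^2\le Cih^2.$$

*Distant walks are nearly uncorrelated.* Suppose the walks are at $x,x'$, at distance $d$. The conditional mean of $\delta_i\cdot\delta_i'$ is $\mathbb E[\bar\zeta(x)\cdot\bar\zeta(x')]$.

Consider the event that both $\varrho(x)$ and $\varrho(x')$ are less than $d/2$. Reflecting all points of $B(x,d/2)$ through $x$ preserves this event and the law of the cloud. On the event, it reverses $\bar\zeta(x)$ and fixes $\bar\zeta(x')$. So the event contributes zero. By Lemma A.1(a), its complement contributes at most $Ch^2e^{-cd/h}$.

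*The walks are seldom close.* Given the cloud and $\delta_i'$, we have $|\delta_i-\delta_i'|\ge|\zeta_1-\zeta_2|/2$ with probability at least $1/k$. By sign symmetry, $\zeta_1\cdot\zeta_2\le0$ with probability at least $\frac12$ given the lengths. Lemma A.1(a) now shows that $|\delta_i-\delta_i'|\ge ch$ with probability at least $c$, uniformly in $x,x'$.

For $u\ge1$, the convex function $\phi(w)=(u^2h^2+|w|^2)^{1/2}$ has Hessian at least $cI/(uh)$ on $|w|\le2uh$. The conditional mean increment of $\phi(W_i)$ is therefore always nonnegative, and it is at least $ch/u$ when $|W_i|\le uh$. Since $\mathbb E\phi(W_n)-\phi(0)\le\mathbb E|W_n|\le Ch\sqrt n$, we obtain
$$\sum_{i<n}\mathbb P(|W_i|\le uh)\le Cu\sqrt n .$$
Summing over integers $u$ gives $\sum_{i<n}\mathbb Ee^{-c|W_i|/h}\le C\sqrt n$.

Finally, $d=|W_i|$ unless $|W_i|>\frac12$, which has probability at most $Cnh^2$. Thus
$$\mathbb E|\mathsf ED|^2\le Ch^2(\sqrt n+n^2h^2)\le Ch^2\sqrt n.\qquad∎$$

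**Lemma A.8 (Growth for typical clouds).** *Under the hypotheses of Theorem 3, for every smooth $\psi>0$ with $\int\psi^2=1$,*
$$\mathbb E\Big[\int\bar g\psi^2-\sigma_0\int|\nabla\psi|^2-\Theta\Big]_+\to0.$$

*Proof.* Choose $n\to\infty$ with $n^2h\to0$. Put $J=\lfloor T/n\rfloor$ and $\tau=ns^2/2$. Then
$$\tau\to0,\qquad J\tau\to\infty,\qquad \frac{J\tau}{\beta T}\to\sigma_0.$$

**Tilting.** Start the walk at $0$ and let $x_j=Z_{T-jn}$. Let $\Pi_j$ be the transition operator from $x_j$ to $x_{j+1}$ given the clouds. These operators use disjoint blocks of clouds and are independent.

With the clouds fixed, let $\mathsf Q$ be the path law with density $\prod_{j<J}\psi(x_{j+1})/\Pi_j\psi(x_j)$ relative to the walk. Under $\mathsf Q$, the chain $(x_j)$ has transition operators $\tilde\Pi_jf=\Pi_j(\psi f)/\Pi_j\psi$. The law $\mu_j$ of $x_j$ under $\mathsf Q$ depends only on the blocks before $j$.

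The relative entropy of $\mathsf Q$ is $\sum_{j<J}\langle\mu_j,H_j\rangle$, where $H_j=\tilde\Pi_j\log\psi-\log\Pi_j\psi$. The $g_t$ are fixed once the clouds are fixed, so Jensen's inequality gives
$$\Theta\ge\frac1T\sum_{t<T}\mathsf E_{\mathsf Q}\,g_t(Z_t)-\frac1{\beta T}\sum_{j<J}\langle\mu_j,H_j\rangle. \tag{12}$$

**One block.** Let $D$ be the untilted displacement over block $j$ from a point $x$. Write $d=\mathsf ED$, $\Sigma=\mathsf EDD^\top$ and $b=\nabla\log\psi(x)$.

We have $\tilde\Pi_jf=\Pi_jf+\operatorname{Cov}_{\Pi_j}(\psi,f)/\Pi_j\psi$. Also $H_j=\mathsf E[w\log w-w+1]$, where $w=\psi(x+D)/\Pi_j\psi(x)$ is bounded above and away from zero. For $f$ in a bounded subset of $C^3$, Taylor expansion at $x$ therefore gives
$$\tilde\Pi_jf-f=\nabla f\cdot d+\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+b^\top(\Sigma-dd^\top)\nabla f+O(\mathsf E|D|^3),$$
$$H_j=\tfrac12b^\top(\Sigma-dd^\top)b+O(\mathsf E|D|^3).$$
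Here $\mathbb Ed=0$ and $\mathbb E\Sigma=2\tau I$. Lemma A.7 gives $\mathbb E|d|^2=o(\tau)$. For $3\le p\le6$, we have $\mathbb E|D|^p\le C(nh)^p=o(\tau)$.

Let $\mathcal G=\Delta+2\nabla\log\psi\cdot\nabla$. Each of the two errors
$$e_j=\tilde\Pi_jf-f-\tau\mathcal Gf\qquad\text{and}\qquad e_j=H_j-\tau|\nabla\log\psi|^2$$
thus has mean $o(\tau)$ and second moment $o(\tau)$, uniformly in $x$ and $f$. The same holds for $\langle\mu_j,e_j\rangle$ conditionally on the earlier blocks. By orthogonality of martingale differences, any sum of $q$ consecutive terms satisfies
$$\mathbb E\Big|\sum_j\langle\mu_j,e_j\rangle\Big|=o\big(q\tau+\sqrt{q\tau}\big). \tag{13}$$
The deterministic function $f$ may vary with $j$ in this bound.

**Equilibration.** The operator $\mathcal G$ generates a smooth nondegenerate diffusion on $Y$ with invariant density $\psi^2$. So for smooth $f$, $e^{u\mathcal G}f\to\int f\psi^2$ uniformly as $u\to\infty$.

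Fix $f$ and $u$, and put $q=\lceil u/\tau\rceil$. For $j\ge q$ and $j-q\le i\le j$, let $f_i=e^{(j-i)\tau\mathcal G}f$. These functions are bounded in $C^4$ and satisfy $f_i=f_{i+1}+\tau\mathcal Gf_{i+1}+O(\tau^2)$. Telescoping $\langle\mu_i,f_i\rangle$ and applying (13) gives
$$\mathbb E\big|\langle\mu_j,f\rangle-\langle\mu_{j-q},e^{q\tau\mathcal G}f\rangle\big|\to0\quad\text{uniformly in }j\ge q.$$
Since $q/J\to0$ and $u$ is arbitrary,
$$\frac1J\sum_{j<J}\mathbb E\Big|\langle\mu_j,f\rangle-\int f\psi^2\Big|\to0. \tag{14}$$

Let $\mathcal F$ be the class of $L$-Lipschitz functions bounded by $G$. It can be uniformly approximated, to any accuracy, by finitely many smooth functions. Hence (14) also holds with $\sup_{f\in\mathcal F}$ inside the expectation. In particular it applies to the $g_t$, despite their dependence on the clouds.

**Conclusion.** Within one block, the density of $\mathsf Q$ given the starting point is at most $\max\psi/\min\psi$. So for $t$ in block $j$,
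$$\mathbb E\,\mathsf E_{\mathsf Q}|Z_t-x_j|\le Cnh\to0.$$
Fewer than $n=o(T)$ times lie outside the blocks. The first term of (12) therefore differs from $\int\bar g\psi^2$ by a quantity that tends to zero in $L^1$.

By (13) with $q=J$, and (14) with $f=|\nabla\log\psi|^2$, the entropy term in (12) tends to $\sigma_0\int|\nabla\psi|^2$ in $L^1$. ∎

*Proof of Theorem 3.* (a) The class $\mathcal F$ is compact, and the functionals defining $\mathcal E_{\sigma_0}$ are $1$-Lipschitz in the uniform norm. So finitely many $\psi$ attain the supremum to any prescribed accuracy on all of $\mathcal F$. Lemma A.8 then gives $\mathbb E[\mathcal E_{\sigma_0}(\bar g)-\Theta]_+\to0$. By (4),
$$\mathbb E[\Theta]_+\le 8R/\bar\rho+\tilde O(\varepsilon)\to0.$$

(b) Choose a smooth $f\ge g$ with $\mathcal E_{\sigma_0}(f)=-\delta<0$. Its principal eigenfunction $\psi$ is smooth and positive, and satisfies $\sigma_0\Delta\psi=-(f+\delta)\psi$. Since $K^*=K$, for large $T$ we have
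$$K^*\psi=\psi+\tfrac12s^2\Delta\psi+O(h^3)=\psi\big(1-\beta(f+\delta)+o(\beta)\big)\le e^{-\beta g}\psi.$$
Now apply Lemma A.6.

(c) The stated eigenvalue is $e_0=-\mathcal E_{\sigma_0}(-L|\cdot|)>0$. If $y^*$ maximizes $\bar g$, then $\bar g\ge\max\bar g-L|\cdot-y^*|$. Hence $\max\bar g\le\mathcal E_{\sigma_0}(\bar g)+e_0$, and (a) gives the upper bound.

For the lower bound, apply (b) to $g=e_0-\delta-L|\cdot|$ and let $\delta\downarrow0$. ∎

### A.6 Proof of Theorem 4

**Costs along one ancestral line.** Since $\int g<0$, there are $\delta>0$ and a smooth $f\ge g+2\delta$ with $\int f=0$. Solve $\Delta\chi=-f$. For a small constant $a>0$, put $\psi=1+a\chi$ and $\theta=as^2/2$. Then
$$K\psi=\psi-\theta\big(f+O(h)\big).$$
For small $a$ and large $N_0$, we have $\frac12\le\psi\le2$ and $(f+O(h))/\psi\ge g+\delta$. Hence $e^{\theta(g+\delta)}K\psi\le\psi$.

Fix $t$ and $y$. Let $W_1,\dots,W_t$ be the successive positions of the ancestral walk started from $y$ at time $t$. Averaged over the clouds, this is a random walk with kernel $K$, which we extend by one further step.

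Put $S_i=\sum_{l\le i}(g+\delta)(W_l)$ and $S_*=\max_{0\le i\le t}S_i$. The process $e^{\theta S_i}\psi(W_{i+1})$ is a nonnegative supermartingale, so $\mathbb P(S_*\ge x)\le4e^{-\theta x}$. Thus $\mathbb Ee^{\theta S_*/2}\le C$. By the inequalities of Jensen and Markov,
$$\mathbb P\Big(\mathsf ES_*>\frac2\theta\log(NT)\Big)\le\frac C{NT}. \tag{15}$$

**Collapse of the multiplier.** Let $b=1-\beta\kappa$. Since $p_t\le1$ and $g_t\le g$, iterating the logarithmic transfer gives
$$\log\frac{\lambda_t(y)}{\rho_0}\le\beta\,\mathsf E\sum_{i=1}^tb^{i-1}g(W_i)\le\beta\Big(\mathsf ES_*-\delta\sum_{i<t}b^i\Big). \tag{16}$$
The second step uses summation by parts: $\sum_ib^{i-1}(g+\delta)(W_i)$ is a convex combination of $S_1,\dots,S_t$.

Let
$$t_0=\Big\lceil\frac2\delta\Big(\frac2\theta+\frac1\beta\Big)\log(NT)\Big\rceil,\qquad\text{so that}\qquad \beta t_0=\tilde O(1+1/\sigma).$$
If $\beta\kappa t_0>\frac12$, the theorem follows from the trivial bound $\|\bar g-g\|_\infty\le G_0\le2G_0\beta\kappa t_0$.

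Otherwise $b^i\ge\frac12$ for $i\le t_0$. For $t\ge t_0$, (15) and (16) then give $\lambda_t(y)\le\rho_0/(NT)$, except with probability $C/(NT)$. Since $\lambda_t\le N\bar\rho$ always, $\mathbb EM_t=\tilde O(1/T)$ for $t\ge t_0$.

For $t<t_0$, Lemma A.2 gives $\mathbb EM_t=\tilde O(1)$. Substituting into (10), we conclude that
$$\mathbb E\|\bar g-g\|_\infty\le\tilde O(\varepsilon+t_0/T)=\tilde O(\varepsilon+\varepsilon/\sigma).\qquad∎$$
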